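\documentclass[a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\proj}{\mathrm{proj}}

\begin{document}
\begin{frontmatter}
\title{Overpredictive Fourier Envelopes: Exact Errors on Sobolev Classes and
Mean-Square Order Optimality for All Continuous Periodic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In overpredictive signal analytics, a client replaces its periodic signal by an
envelope, which is a trigonometric polynomial of degree at most $L$ lying above
the signal. We determine the exact worst-case mean-square error of the optimal
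envelope on the Sobolev ball of each real order $s>1/2$, at every bandwidth. It
is $\lambda_s$ times the unconstrained worst-case error, where
$2\sum_{m\ge1}(\lambda_s m^{2s}-1)^{-1}=1$; for example, $\lambda_1=4$. The
result extends to all Fourier ellipsoids whose squared semi-axes are convex and
summable, and to the $\Lp_1$ cost. Anavangot stated that the na\"ive envelope,
a Fourier projection plus a constant, is asymptotically optimal on one signal
class and exactly optimal on another. We show that both statements can fail by
a factor of order $L$, and we identify the signals in these classes for which
the na\"ive envelope is order optimal and optimal, respectively. Replacing the
constant by a smoothed sliding maximum gives a closed-form envelope whose
mean-square error is at most $13$ times the optimum for every continuous
periodic signal. After $J$ explicit refinement steps the factor is at most
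$(1+52/J)^2$, whatever the signal and the bandwidth.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A planner who sizes an electricity network from compressed meter readings can
tolerate an overestimate of demand, but not an underestimate. For such tasks,
Anavangot~\cite{Ana24} studies a federated model in which each client sends
$2L+1$ Fourier coefficients describing an upper envelope of its signal. The
best envelope solves a convex program with infinitely many constraints. A
cheap alternative, the na\"ive envelope, raises the Fourier projection by a
constant. Let $\SA_q$ and $\SA'_q$ be the errors of the best and the na\"ive
envelope, measured by the $q$th power of the $\Lp_q$ norm.

The main theorem of~\cite{Ana24} compares these errors on two classes, specified
by the Fourier coefficients $a[k]$ of the signal. It states that
\begin{align}
\SA'_2/\SA_2&\le(1+1/L)^{2p-1}
 &&\text{if } |a[k]|=|k|^{-p}\text{ for }|k|>L, \label{eq:old2}\\
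\SA_1=\SA'_1&=2\textstyle\sum_{k>L}a[k]
 &&\text{if } a[k]=a[-k]\ge0. \label{eq:old1}
\end{align}
As we show below, neither statement holds in this generality. Two questions
therefore need an answer: \textit{what exactly does overprediction cost, and
is there a simple envelope that is order optimal for every signal?}

This paper makes the following contributions.
\begin{itemize}
\item We find the exact worst-case values of $\SA_1,\SA_2,\SA'_1,\SA'_2$, at
every bandwidth, on each Fourier ellipsoid with convex and summable squared
semi-axes (Theorem~\ref{th:main}). This covers the Sobolev balls of all real
orders $s>1/2$. The value of $\SA_2$ is our main result.
\item On the class in \eqref{eq:old2}, with $p>1$, we prove that $\SA_2$ has
order $L^{1-2p}$ for all phases, and that the largest ratio $\SA'_2/\SA_2$ has
order $L$. On the class in \eqref{eq:old1}, we characterize the equality
$\SA_1=\SA'_1$, and we give an $\Lp_1$-optimal envelope in closed form when the
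coefficients beyond $L$ are convex (Theorem~\ref{th:naive}).
\item We give an explicit envelope whose mean-square error is within a factor
$\min\{13,(1+52/J)^2\}$ of $\SA_2$ after $J$ refinement steps, for every
continuous periodic signal (Theorem~\ref{th:lift}). With $J=156L$ it meets the
ratio in \eqref{eq:old2} without any assumption on the coefficients. For the
$\Lp_1$ cost we obtain a factor $O(\log L)$, or a factor $17$ against the
optimum of half the bandwidth.
\end{itemize}

\subsection{Prior Literature}

Fourier envelopes were proposed for TV white space databases by Maheshwari and
Kumar~\cite{MK16}, to whom \cite{Ana24} attributes the na\"ive scheme.
Kumar~\cite{Kum17} analyzed the quadratic program with sampled constraints, for
signals of bounded slope.

In approximation theory the subject is called one-sided approximation, and its
trigonometric form goes back to Ganelius~\cite{Gan56}. Orders of approximation
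in $\Lp_q$ were obtained by Babenko and Ligun~\cite{BL76}, and Jackson-type
bounds by Andreev, Popov and Sendov~\cite{APS79}. Exact results mostly concern
the $\Lp_1$ cost. For Sobolev classes of integer order they are due to Doronin
and Ligun~\cite{DL77}, so the $\Lp_1$ value in Corollary~\ref{cor:sob} is not
new for integer $s$. Doronin~\cite{Dor71} obtained exact $\Lp_q$ values for
certain classes of signals of period $1/(L+1)$. We have not found an exact
$\Lp_2$ value for a full Sobolev ball in the literature.

Optimal $\Lp_1$ envelopes are also known for many individual kernels. See
Carneiro, Littmann and Vaaler~\cite{CLV13} for mixtures of Gaussians, and
Babenko and Naum~\cite{BN16} for the Poisson kernel. The value of $\SA_1$ for
$a[k]=|k|^{-p}$ can be deduced from such results by integrating over a
parameter. Our construction requires only convexity of the coefficients.

Three earlier ideas enter our proofs. The first is to bound high-frequency
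energy by low-frequency energy through a nonnegative auxiliary function, as in
Wiener's problem on positive definite functions. Efimov, Ga\'al and
R\'ev\'esz~\cite{EGR16} use second differences of triangle functions for this
purpose, as we do; see also Logan~\cite{Log88}. The second is to turn an
approximant into an envelope by adding positive kernels weighted by local
maxima of the error. This is standard in the work of Andreev, Popov and
Sendov~\cite{APS79} and of Hristov and Ivanov~\cite{HI88}. The third is
Haugazeau's projection onto two half-spaces~\cite{Hau68}. What
Theorem~\ref{th:lift} adds to the last two ideas is an explicit comparison with
the optimum of each signal, and a convergence rate that is uniform in the
signal and the bandwidth.

\section{Signal Model and Background Concepts}

Clients compute their envelopes separately, so we consider one client.

\subsection{Signal Representation}

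A \emph{signal} is a continuous real function $f$ of period $1$. Its Fourier
coefficients with respect to $e_k(t)=\exp(j2\pi kt)$ are $a[k]$, and those of
any other function $G$ are written $G[k]$. Norms, inner products and
convolutions are taken over one period, and $x_+=\max(x,0)$. We fix a bandwidth
$L\ge1$ and put
\[ N=L+1. \]
Let $\T_L$ be the space of real trigonometric polynomials of degree at most
$L$. The Dirichlet and Fej\'er kernels are
\[
D_L=\sum_{|k|\le L}e_k,\qquad
K_n(t)=\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)e_k(t)
      =\frac{\sin^2\pi nt}{n\sin^2\pi t}.
\]
The projection of $f$ is $f_{\proj}=D_L*f$, and its \emph{tail} is
$r=f-f_{\proj}$.

\subsection{Problem Formulation and Related Definitions}

An \emph{envelope} of $f$ is a polynomial $\widehat f\in\T_L$ with
$\widehat f\ge f$ everywhere. For $q\in\{1,2\}$, the error $\SA_q$ is the
minimum of $\|\widehat f-f\|_q^q$ over all envelopes. Each envelope has the
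form $f_{\proj}+P$, where $P\in\T_L$ and $P\ge r$. We call such a $P$ a
\emph{lift}. Since $r$ is orthogonal to $\T_L$,
\begin{equation}\label{eq:SA}
\SA_1=\min_{\text{lifts }P}P[0],\qquad
\SA_2=\|r\|_2^2+\Delta,\qquad
\Delta:=\min_{\text{lifts }P}\|P\|_2^2 .
\end{equation}
Thus $\Delta$ is the extra mean-square error caused by overprediction. The
lifts form a nonempty closed convex set, so a unique lift $P^*$ attains
$\Delta$. The na\"ive envelope uses the constant lift $C_0=\|r\|_\infty$, and
its errors are
\begin{equation}\label{eq:SAn}
\SA'_1=C_0,\qquad \SA'_2=\|r\|_2^2+C_0^2 .
\end{equation}

\begin{fact}\label{fact}
Let $P$ be a lift.
(a) For each integer $d>L$, $P[0]\ge\frac1d\sum_{i=0}^{d-1}r(i/d)$.
(b) If $Q\in\T_L$ is positive on the contact set $\{P=r\}$, then
$P+\varepsilon Q$ is a lift for all small $\varepsilon>0$.
\end{fact}
Part (a) holds because $P[0]=\frac1d\sum_i P(i/d)$. Part (b) holds because
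$P-r$ is bounded away from zero on the compact set $\{Q\le0\}$.

\subsection{Signal Classes}

A sequence $w=(w_k)_{k\ge N}$ is \emph{admissible} if it is nonnegative,
summable, not identically zero, and convex, that is,
$w_{k-1}-2w_k+w_{k+1}\ge0$ for $k>N$. Such a sequence is nonincreasing.
Examples are $k^{-2s}$ with $s>1/2$ and $\theta^k$ with $0<\theta<1$. Define
\[
\|f\|_w^2=\sum_{|k|\ge N}\frac{|a[k]|^2}{w_{|k|}},\qquad
\sigma(w)=2\sum_{m\ge1}w_{mN},\qquad
\sigma'(w)=2\sum_{k\ge N}w_k ,
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. The set $\{\|f\|_w\le1\}$ is the
Fourier ellipsoid with squared semi-axes $w_k$.

\section{Algorithms for Envelope Approximation}

\subsection{A Local Lift}

The na\"ive scheme pays for the highest peak of the tail at all times. We pay
for each peak only near the time at which it occurs. Put $h=1/(2N)$. For a
continuous real periodic function $u$, define
\begin{equation}\label{eq:U}
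Mu(t)=\max_{|x|\le h}u_+(t+x),\qquad \U u=\tfrac43\,K_N*Mu .
\end{equation}
Lemma~\ref{lem:U} shows that $\U u\in\T_L$ and $\U u\ge u$. Hence
\[ \widehat f_0=f_{\proj}+\U r \]
is an envelope. It needs one sliding maximum and one additional lowpass filter,
and it has the same communication cost as the na\"ive envelope.

\subsection{Refinement at the Client}

Algorithm~\ref{alg} starts from $\widehat f_0$. Every candidate $\widehat f_i$
is an envelope, so the client may stop at any step. The point $P_{i+1}$ lies in
the span of $P_i$ and $B_i$, and finding it is a problem in at most two
variables.

\begin{algorithm}[ht]
\caption{Locally lifted envelope with $J$ refinement steps}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} signal $f$, bandwidth $L$, integer $J\ge0$.
\STATE \textbf{Initialize:} $r=f-f_{\proj}$ and $P_0=0$.
\FOR{$i=0,1,\dots,J$}
\STATE Put $u_i=r-P_i$, $\psi_i=Mu_i$ and $\widehat f_i=f_{\proj}+P_i+\U u_i$.
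\STATE Let $\tau_i(x)$ be the leftmost maximizer of $u_i$ on $[x-h,x+h]$.
\STATE Put $B_i(t)=\int_0^1\psi_i(x)\,D_L(t-\tau_i(x))\,dx$.
\STATE Let $P_{i+1}$ be the element of least $\Lp_2$ norm in
\[
H_i=\{Q\in\T_L:\ \langle Q-P_i,P_i\rangle\ge0,\ \
\langle Q-P_i,B_i\rangle\ge\|\psi_i\|_2^2\}.
\]
\ENDFOR
\STATE \textbf{Return} a candidate $\widehat f_i$, $0\le i\le J$, for which
$\|P_i+\U u_i\|_2$ is smallest.
\end{algorithmic}
\end{algorithm}

\section{Performance Bounds on Envelope Approximation}

\subsection{Exact Errors of the Optimal and the Na\"ive Envelope}

For admissible $w$, let $\Lambda$ and $\Lambda'$ be the roots in
$(w_N,\infty)$ of
\begin{equation}\label{eq:Lambda}
2\sum_{m\ge1}\frac{w_{mN}}{\Lambda-w_{mN}}=1,\qquad
2\sum_{k\ge N}\frac{w_k}{\Lambda'-w_k}=1 .
\end{equation}
Both left sides decrease continuously and strictly from $\infty$ to $0$ on this
interval, so the roots exist and are unique.

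\begin{theorem}\label{th:main}
Let $L\ge1$, let $w$ be admissible, and let $f$ be a signal with
$\|f\|_w<\infty$.
\begin{enumerate}
\item[(i)] The $\Lp_1$ error and the extra mean-square error satisfy
\[ \SA_1^2\le\Delta\le\sigma(w)\,\|f\|_w^2 . \]
\item[(ii)] The mean-square error of the optimal envelope satisfies
\[ \SA_2\le\Lambda\,\|f\|_w^2 . \]
\item[(iii)] The errors of the na\"ive envelope satisfy
\[ (\SA'_1)^2\le\sigma'(w)\,\|f\|_w^2,\qquad \SA'_2\le\Lambda'\,\|f\|_w^2 . \]
\end{enumerate}
For every $L$ and $w$, each of the four bounds is an equality for some signal
with $\|f\|_w=1$. In (i), both inequalities are equalities for the same signal.
\end{theorem}
The proof is in~\ref{app:main}.

\medskip\noindent\textit{Remark}: The constants of the optimal envelope involve
only the multiples of $N$, whereas those of the na\"ive envelope involve every
frequency beyond $L$. Since $P^*[0]^2\le\Delta$, the $\Lp_2$-optimal envelope
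achieves the bounds in (i) and (ii) simultaneously.

\begin{corollary}\label{cor:sob}
Let $s>1/2$, and let $\lambda_s>1$ solve
$2\sum_{m\ge1}(\lambda_sm^{2s}-1)^{-1}=1$. Over the Sobolev ball
$\sum_k|k|^{2s}|a[k]|^2\le1$, and for every $L\ge1$,
\[
\max\SA_2=\frac{\lambda_s}{(L+1)^{2s}},\qquad
\max\SA_1=\frac{\sqrt{2\zeta(2s)}}{(L+1)^{s}} .
\]
As $L\to\infty$, both $\max\SA'_2$ and $(\max\SA'_1)^2$ are asymptotic to
$\frac{2}{2s-1}L^{1-2s}$. Moreover, $\lambda_1=4$ and
$3<\lambda_s\le1+2\zeta(2s)$.
\end{corollary}
The proof is also in~\ref{app:main}. Without the envelope constraint, the
worst-case mean-square error on this ball is $(L+1)^{-2s}$. So $\lambda_s$ is
the exact worst-case price of overprediction, and it tends to $3$ as
$s\to\infty$. For $s=1$ the result reads
\[ \sqrt{\SA_2}\le\frac{\|f'\|_2}{\pi(L+1)}, \]
with equality for $f(t)=-|\sin\pi(L+1)t|$.

\subsection{When the Na\"ive Envelope Is Good}

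We now return to the classes in \eqref{eq:old2} and \eqref{eq:old1}. We take
the coefficient conditions as their definitions, since these are what the
argument in~\cite{Ana24} uses.

\begin{theorem}\label{th:naive}
Let $f$ be a signal with $r\not\equiv0$.
\begin{enumerate}
\item[(i)] Suppose that $p>1$ and $|a[k]|=|k|^{-p}$ for $|k|>L$, with arbitrary
phases. Put $A_p=1+2\zeta(p)\frac{2p-1}{p-1}$ and
$\Gamma=\|r\|_\infty^2/\|r\|_2^2$. Then
\[
2\sum_{k>L}k^{-2p}\le\SA_2\le2A_p\sum_{k>L}k^{-2p},\qquad
\frac{1+\Gamma}{A_p}\le\frac{\SA'_2}{\SA_2}\le1+\Gamma=O_p(L).
\]
If $a[k]=|k|^{-p}$ for $|k|>L$, then
\begin{equation}\label{eq:counter}
\frac{\SA'_2}{\SA_2}\ge\frac{2(L+1)}{(p-1)(1+2\zeta(p))}.
\end{equation}
\item[(ii)] Suppose that $a[k]=a[-k]\ge0$ for $k>L$. Then
\[ \SA'_1=2\sum_{k>L}a[k]\le(2L+1)\,\SA_1 . \]
The equality $\SA_1=\SA'_1$ holds if and only if $\gcd\{k>L:a[k]>0\}>L$.
\item[(iii)] Suppose, in addition to the hypothesis of (ii), that
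$(a[k])_{k>L}$ is convex. Then
\[ \SA_1=2\sum_{m\ge1}a[mN]. \]
This error is attained by the envelope whose coefficients, for $|k|\le L$, are
\begin{equation}\label{eq:closed}
b[k]=a[k]+\sum_{m\ge1}\Big((m+1)\,a\big[mN+|k|\big]
-m\,a\big[(m+1)N-|k|\big]\Big).
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in~\ref{app:naive}.

\medskip\noindent\textit{Remark}: On the first class, the na\"ive envelope is
therefore order optimal exactly when the peak-to-average power ratio $\Gamma$
of the tail stays bounded. Inequality \eqref{eq:counter} contradicts
\eqref{eq:old2} for each $p>1$ and all large $L$. For the same signal, part
(iii) gives $\SA'_1/\SA_1\sim L/((p-1)\zeta(p))$. Since $p$ may be large,
\eqref{eq:old1} fails under any finite smoothness assumption. The argument
in~\cite{Ana24} bounds $\SA'_2$ by a multiple of $L^{1-2p}$, although $C_0^2$
can have order $L^{2-2p}$. Its lower bound for $\SA_1$ fixes the nonconstant
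coefficients of the envelope before minimizing.

\subsection{Order Optimality for Every Signal}

Let $\SA_q^{(J)}$ be the error of the envelope returned by
Algorithm~\ref{alg}. In particular, $\SA_q^{(0)}=\|\widehat f_0-f\|_q^q$.

\begin{theorem}\label{th:lift}
For every signal $f$ and every $L\ge1$, Algorithm~\ref{alg} is well defined and
returns an envelope of $f$.
\begin{enumerate}
\item[(i)] For the $\Lp_2$ cost, $\SA_2^{(0)}\le13\,\SA_2$, and for all $J\ge1$,
\[
\SA_2\le\SA_2^{(J)}\le\min\Big\{13,\Big(1+\frac{52}{J}\Big)^2\Big\}\,\SA_2 .
\]
\item[(ii)] For the $\Lp_1$ cost, $\SA_1^{(0)}\le6\,\|D_L\|_1\,\SA_1$. Further,
let $n=\lceil L/2\rceil$ and $V=2K_{2n}-K_n$. Then $V*f+\U(f-V*f)$ is an
envelope of bandwidth $L$, and its $\Lp_1$ error is at most $17$ times the
optimal $\Lp_1$ error at bandwidth $n$.
\end{enumerate}
\end{theorem}
The proof is in~\ref{app:lift}. With $J=156L$, the factor in (i) is below
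$1+1/L$. In (ii), $\|D_L\|_1$ is the Lebesgue constant, which grows like
$\log L$.

\subsection{CDF of the Envelope}

The CDF estimate in \cite[Theorem~2]{Ana24} rests on the same bound for
$\SA'_2$. Its rate can be recovered from our results.

\begin{corollary}\label{cor:cdf}
Let $X$ be a random signal with a measurable choice of envelope $\widehat X$,
and let $t$ be uniform on $[0,1]$ and independent of both. Suppose that $X(t)$
has a density bounded by $\beta$. Then the CDFs of $X(t)$ and $\widehat X(t)$
satisfy
\[
0\le F_X(x)-F_{\widehat X}(x)\le
\big(3\beta^2\,\mathbb E\|\widehat X-X\|_2^2\big)^{1/3}
\qquad\text{for all }x.
\]
If $X$ lies almost surely in the class of Theorem~\ref{th:naive}(i), the right
side is $O_p(\beta^{2/3}L^{-(2p-1)/3})$ for the $\Lp_2$-optimal envelope and for
the closed-form envelope $\widehat f_0$.
\end{corollary}
The proof is in~\ref{app:cdf}.

\section{Numerical Values and Discussion}

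Table~\ref{tab} evaluates Theorem~\ref{th:naive} for the signal with
$a[k]=|k|^{-2}$, $k\ne0$. The entries come from the formulas, not from
simulations. The loss of the na\"ive envelope is already large at small
bandwidths.

\begin{table}[ht]
\centering
\caption{Na\"ive against optimal envelope for $a[k]=|k|^{-2}$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{2}{c}{$\SA'_1/\SA_1$} & \multicolumn{2}{c}{$\SA'_2/\SA_2$}\\
$L$ & stated in \eqref{eq:old1} & true value
    & stated in \eqref{eq:old2} & by \eqref{eq:counter}\\
\midrule
$9$  & $1$ & $\approx6.39$ & $\le1.38$ & $\ge4.66$\\
$99$ & $1$ & $\approx61.1$ & $\le1.04$ & $\ge46.6$\\
\bottomrule
\end{tabular}
\end{table}

Suppose next that the constraint $\widehat f\ge f$ is imposed only on a sampling
grid containing the points $i/N$, with the same $\Lp_2$ cost. Then
Theorem~\ref{th:main}(ii) remains valid and sharp. Removing constraints cannot
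increase the optimum, and the proof of sharpness uses only those $N$ points.

\section{Conclusions}

We found the exact worst-case $\Lp_1$ and mean-square errors of optimal
envelopes on Fourier ellipsoids with convex and summable squared semi-axes. We
also showed that the na\"ive envelope can lose a factor of order $L$ on both
classes of~\cite{Ana24}, while a local lift is order optimal in mean square for
every continuous periodic signal. Our guarantees for the local lift assume that
the signal is known in continuous time. For the $\Lp_1$ cost and general
signals, we have not obtained a closed-form envelope within a constant factor
of the optimum at the same bandwidth.

\appendix

\section{Exact Errors on Fourier Ellipsoids}\label{app:main}

We first write the optimal lift as the projection of a nonnegative measure. We
then show that the low frequencies of such a measure control its high
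frequencies, with equally spaced masses as the extremal case.

\begin{lemma}\label{lem:dual}
There are finitely many points $t_i$ with $P^*(t_i)=r(t_i)$, and weights
$\alpha_i\ge0$, such that $P^*=\sum_i\alpha_iD_L(\cdot-t_i)$.
\end{lemma}
\begin{proof}
Let $Z=\{P^*=r\}$, and let $\mathcal C\subset\T_L$ be the convex cone generated
by $\{D_L(\cdot-t):t\in Z\}$, with $\mathcal C=\{0\}$ if $Z$ is empty. The
generators form a compact set and all have mean $1$. Their convex hull is thus
compact and avoids $0$, so $\mathcal C$ is closed.

Suppose that $P^*\notin\mathcal C$. Separation gives $Q\in\T_L$ with
$\langle Q,P^*\rangle<0$ and $Q(t)=\langle Q,D_L(\cdot-t)\rangle\ge0$ on $Z$.
After adding a small positive constant to $Q$, we have $Q>0$ on $Z$ and still
$\langle Q,P^*\rangle<0$. By Fact~\ref{fact}(b), $P^*+\varepsilon Q$ is a lift
for small $\varepsilon>0$. Its norm is less than that of $P^*$, which is a
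contradiction.
\end{proof}

\begin{lemma}\label{lem:G}
For each admissible $v$ there is an even function $G\ge0$, with an absolutely
convergent Fourier series, such that
\[ G[0]=\sigma(v),\qquad G[k]=-v_{|k|}\quad(|k|\ge N). \]
For $0\le k<N$, its coefficients are
\begin{equation}\label{eq:Glow}
G[k]=\sum_{m\ge1}\big((m+1)v_{mN+k}-m\,v_{(m+1)N-k}\big).
\end{equation}
\end{lemma}
\begin{proof}
\underline{Step 1: ramps.} Fix an integer $n>N$ and let $y_k=(n-k)_+$. Define
the nonnegative even trigonometric polynomials
\[
W=\sum_{1\le m<n/N}m\,(n-mN)\,K_{n-mN},\qquad
G_n(t)=(2-2\cos2\pi Nt)\,W(t).
\]
The coefficients of $\ell K_\ell$ are $(\ell-|k|)_+$. Therefore
\[
W[k]=\sum_{m\ge1}m\,y_{|k|+mN},\qquad
G_n[k]=2W[k]-W[k-N]-W[k+N].
\]
Let $k\ge N$. In $G_n[k]$, the term $y_{k+mN}$ has coefficient
$2m-(m+1)-(m-1)=0$ for $m\ge1$, and coefficient $-1$ for $m=0$. So
$G_n[k]=-y_k$.

Now let $0\le k<N$. Then $W[k-N]=W[N-k]$, and we get \eqref{eq:Glow} with $G_n$
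and $y$ in place of $G$ and $v$. In particular,
$G_n[0]=2\sum_{m\ge1}y_{mN}$. Since $y$ is nonincreasing, the $m$th term of this
formula for $G_n[k]$ is at most $y_{mN}+m(y_{mN}-y_{(m+1)N})$ in absolute
value. These bounds sum to $G_n[0]$.

\underline{Step 2: general $v$.} For $n>N$, put
$c_n=v_{n-1}-2v_n+v_{n+1}\ge0$. Since $v_k\to0$, summing twice gives
\[ v_k=\sum_{n>N}c_n\,(n-k)_+\qquad(k\ge N). \]
It follows that $\sum_nc_nG_n[0]=\sigma(v)$. As $G_n\ge0$, we have
$|G_n[k]|\le G_n[0]$, and hence
\[
\sum_{n>N}c_n\sum_k|G_n[k]|\le(2N-1)\,\sigma(v)+\sigma'(v)<\infty .
\]
So $G=\sum_{n>N}c_nG_n$ has an absolutely convergent Fourier series. It is even
and nonnegative, and it has the required coefficients for $k=0$ and $|k|\ge N$.
The last bound in Step~1 lets us exchange the sums over $n$ and $m$, which
gives \eqref{eq:Glow}.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $v$ be admissible, and let $z_k=\sum_i\alpha_ie_k(t_i)$ be a finite sum
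with $\alpha_i\ge0$. Then
\[
\sum_{|k|\ge N}v_{|k|}\,|z_k|^2\le\sigma(v)\sum_{|k|\le L}|z_k|^2 .
\]
\end{lemma}
\begin{proof}
With $G$ from Lemma~\ref{lem:G},
\[
0\le\sum_{i,l}\alpha_i\alpha_l\,G(t_i-t_l)
=\sum_{|k|\le L}G[k]\,|z_k|^2-\sum_{|k|\ge N}v_{|k|}\,|z_k|^2 .
\]
Since $G\ge0$, each $G[k]$ is at most $G[0]=\sigma(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\underline{Part (i).} Let $v$ be any admissible sequence with $\|f\|_v<\infty$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big(\sum_{|k|\ge N}|a[k]|\Big)^2\le\sigma'(v)\,\|f\|_v^2 ,
\end{equation}
so the Fourier series of $r$ converges absolutely. Take $t_i$ and $\alpha_i$
from Lemma~\ref{lem:dual}, and form $z_k$ as in Lemma~\ref{lem:energy}. Then
$P^*[k]=\overline{z_k}$ for $|k|\le L$, and so
$\Delta=\sum_{|k|\le L}|z_k|^2$. Since the $t_i$ are contact points, we also
have
\[
\Delta=\langle P^*,P^*\rangle=\sum_i\alpha_iP^*(t_i)
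=\sum_i\alpha_ir(t_i)=\sum_{|k|\ge N}a[k]\,z_k .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} now give
\[
\Delta^2\le\|f\|_v^2\sum_{|k|\ge N}v_{|k|}|z_k|^2
\le\|f\|_v^2\,\sigma(v)\,\Delta .
\]
Together with $0\le\SA_1\le P^*[0]\le\|P^*\|_2$, this proves
\begin{equation}\label{eq:key}
\SA_1^2\le\Delta\le\sigma(v)\,\|f\|_v^2 .
\end{equation}
For sharpness, consider
\[ f_v(t)=2\sum_{m\ge1}v_{mN}\cos2\pi mNt . \]
This signal equals its own tail, and $\|f_v\|_v^2=\sigma(v)>0$. It takes the
value $\sigma(v)$ at each point $i/N$, so Fact~\ref{fact}(a) gives
$\SA_1\ge\sigma(v)$. Both inequalities in \eqref{eq:key} are therefore
equalities for $f_v$. Taking $v=w$ proves (i).

\underline{Part (ii).} Put $v_k=w_k/(\Lambda-w_k)$. On $[0,w_N]$, the function
$x\mapsto x/(\Lambda-x)$ is increasing, convex, and at most $x/(\Lambda-w_N)$.
Hence $v$ is admissible, and $\sigma(v)=1$ by \eqref{eq:Lambda}. If $w_k>0$ then
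$1+1/v_k=\Lambda/w_k$, and if $w_k=0$ then $a[\pm k]=0$. By \eqref{eq:key},
\[
\SA_2=\|r\|_2^2+\Delta\le\|r\|_2^2+\|f\|_v^2=\Lambda\,\|f\|_w^2 .
\]
Equality holds for $f=f_v$, and the last identity shows that
$0<\|f_v\|_w<\infty$.

\underline{Part (iii).} By \eqref{eq:CS}, $C_0^2\le\sigma'(v)\|f\|_v^2$, with
equality when $a[k]=v_{|k|}$ for $|k|\ge N$. In view of \eqref{eq:SAn}, the
choice $v=w$ gives the first bound and its sharpness. The choice
$v_k=w_k/(\Lambda'-w_k)$ has $\sigma'(v)=1$, and it gives the second bound and
its sharpness as in part (ii).

Each extremal signal can be multiplied by a positive constant so that
$\|f\|_w=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sob}]
Take $w_k=k^{-2s}$. The Sobolev ball is contained in $\{\|f\|_w\le1\}$. It
contains the normalized extremal signals, because these can be taken with
$a[k]=0$ for $|k|\le L$. We have $\sigma(w)=2\zeta(2s)N^{-2s}$ and
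$\Lambda=\lambda_sN^{-2s}$.

Bounding the denominators in \eqref{eq:Lambda} gives
$\Lambda\le\sigma(w)+w_N$ and $\sigma'(w)\le\Lambda'\le\sigma'(w)+w_N$. Since
$\sigma'(w)\sim\frac2{2s-1}L^{1-2s}$, the asymptotics follow, as does
$\lambda_s\le1+2\zeta(2s)$. The term $m=1$ gives $2/(\lambda_s-1)<1$, so
$\lambda_s>3$. Finally, $\sum_{m\ge1}2/(4m^2-1)$ telescopes to $1$, so
$\lambda_1=4$. In that case $v_{mN}=1/(4m^2-1)$, and the extremal signal is
$f_v(t)=1-\frac\pi2|\sin\pi Nt|$.
\end{proof}

\section{The Na\"ive Envelope on the Two Signal Classes}\label{app:naive}

\begin{proof}[Proof of Theorem~\ref{th:naive}]
\underline{Part (i).} Let $R=2\sum_{k\ge N}k^{-p}$. We have $C_0\le R$ and
$\|r\|_2^2=2\sum_{k\ge N}k^{-2p}$. For $w_k=k^{-p}$ we get $\|f\|_w^2=R$, so
Theorem~\ref{th:main}(i) yields
\[ \Delta\le2\zeta(p)\,N^{-p}R . \]
Comparison with an integral, using the trapezoidal rule for the second sum,
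gives
\[
\frac N{p-1}\le\sum_{k\ge N}\Big(\frac kN\Big)^{-p}\le1+\frac N{p-1},\qquad
\sum_{k\ge N}\Big(\frac kN\Big)^{-2p}\ge\frac12+\frac N{2p-1}.
\]
Since $\frac{2p-1}{p-1}\ge2$, it follows that
\[ \|r\|_2^2\le N^{-p}R\le\frac{2p-1}{p-1}\,\|r\|_2^2 . \]
Hence $\|r\|_2^2\le\SA_2\le A_p\|r\|_2^2$. The bounds on the ratio follow from
$\SA'_2=(1+\Gamma)\|r\|_2^2$ and
$\Gamma\le\frac{2p-1}{p-1}N^pR=O_p(L)$.

If $a[k]=|k|^{-p}$ for $|k|>L$, then $C_0=r(0)=R$, and so $\SA'_2\ge R^2$. Also
$\SA_2\le(1+2\zeta(p))N^{-p}R$ and $N^pR\ge2N/(p-1)$. This proves
\eqref{eq:counter}.

\underline{Part (ii).} The Fej\'er means of $r$ at $0$ increase to $r(0)$. So
the coefficients of $r$ are summable, and $C_0=r(0)=2\sum_{k>L}a[k]$. Let $P$ be
any lift and put $g=P-r\ge0$. For $|k|\le L$ we have
$|P[k]|=|g[k]|\le g[0]=P[0]$. Thus $C_0\le P(0)\le(2L+1)P[0]$, which proves the
inequality.

Let $d=\gcd\{k>L:a[k]>0\}$. We have $r(t)=C_0$ if and only if $kt$ is an
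integer for every $k>L$ with $a[k]>0$, that is, if and only if $dt$ is an
integer. If $d>L$, Fact~\ref{fact}(a) gives $\SA_1\ge C_0$, so
$\SA_1=\SA'_1$. If $d\le L$, the polynomial $Q(t)=\cos(2\pi dt)-\frac12$ lies in
$\T_L$ and is positive on $\{r=C_0\}$. By Fact~\ref{fact}(b),
$C_0+\varepsilon Q$ is a lift for small $\varepsilon>0$. Hence
$\SA_1\le C_0-\varepsilon/2<\SA'_1$.

\underline{Part (iii).} The sequence $v_k=a[k]$, $k\ge N$, is admissible. Let
$G$ be given by Lemma~\ref{lem:G}. The continuous function $f+G$ has no
frequencies beyond $L$ and lies above $f$, so it is an envelope. Its $\Lp_1$
error is $G[0]=\sigma(v)$, and \eqref{eq:Glow} gives \eqref{eq:closed}.
Conversely, Fact~\ref{fact}(a) gives
$\SA_1\ge\frac1N\sum_{i=0}^{N-1}r(i/N)=\sigma(v)$.
\end{proof}

\section{Order Optimality of the Local Lift}\label{app:lift}

We use Bernstein's inequality: $\|Q'\|_q\le2\pi L\|Q\|_q$ for $Q\in\T_L$ and
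$1\le q\le\infty$ \cite[Ch.~4]{DeL93}.

\begin{lemma}\label{lem:U}
Let $q\in\{1,2\}$, and let $u$ be continuous, real and periodic.
\begin{enumerate}
\item[(a)] $\U u\in\T_L$, $\U u\ge u_+$ and $\|\U u\|_q\le\frac43\|Mu\|_q$.
\item[(b)] $\|MQ\|_q^q\le(1+\pi q)\|Q\|_q^q$ for all $Q\in\T_L$.
\item[(c)] If $u\le Q$ with $Q\in\T_L$, then
$\|\U u\|_q\le\frac43(1+\pi q)^{1/q}\|Q\|_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The kernel $K_N$ is nonnegative, has integral $1$, and lies in $\T_L$. This
gives the first and third claims. For the second, note that
$Mu(t-x)\ge u_+(t)$ when $|x|\le h$, and that
\[
\int_{-h}^hK_N\ge\int_{-1/2}^{1/2}\Big(\frac{\sin\pi x}{\pi x}\Big)^2dx
\ge\int_{-1/2}^{1/2}\Big(1-\frac{\pi^2x^2}6\Big)^2dx
=1-\frac{\pi^2}{36}+\frac{\pi^4}{2880}>\frac34 .
\]

(b) The function $\phi=(Q_+)^q$ is Lipschitz. For $|x|\le h$,
\[
\phi(t+x)\le\phi(t)+\int_t^{t+h}(\phi')_+ +\int_{t-h}^t(-\phi')_+ .
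\]
Maximizing over $x$ and integrating over $t$ gives
$\|MQ\|_q^q\le\|Q\|_q^q+h\|\phi'\|_1$. By the inequalities of H\"older and
Bernstein, $\|\phi'\|_1\le q\|Q\|_q^{q-1}\|Q'\|_q\le2\pi Lq\|Q\|_q^q$. It
remains to note that $2\pi Lh\le\pi$.

(c) We have $0\le Mu\le MQ$, so (c) follows from (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lift}]
\underline{Part (i).} Here $\|\cdot\|$ is the $\Lp_2$ norm and
$\kappa=1+2\pi$. If $r\equiv0$, every candidate equals $f$. Otherwise $r$ is
positive somewhere, because its mean is zero, and so $\rho:=\|P^*\|>0$.

Since $r\le P^*$, Lemma~\ref{lem:U}(c) gives
$\|\U r\|^2\le\frac{16}9\kappa\Delta\le13\Delta$. By \eqref{eq:SA},
$\|\widehat f_0-f\|^2\le13\,\SA_2$.

\emph{The algorithm is well defined.} Each $\tau_i$ is nondecreasing on
$\mathbb R$, hence measurable. Indeed, if $x<x'$ and $\tau_i(x')<\tau_i(x)$,
then both points lie in both windows and give the same value of $u_i$,
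contradicting the choice of $\tau_i(x)$. For $Q\in\T_L$, Lemma~\ref{lem:U}(b)
gives
\begin{equation}\label{eq:B}
\langle Q,B_i\rangle=\int_0^1\psi_i(x)\,Q(\tau_i(x))\,dx
\le\langle\psi_i,MQ\rangle\le\sqrt\kappa\,\|\psi_i\|\,\|Q\| .
\end{equation}
We have $P^*-P_i\ge u_i$, and $u_i(\tau_i(x))=\psi_i(x)$ wherever
$\psi_i(x)>0$. The identity in \eqref{eq:B} therefore gives
$\langle P^*-P_i,B_i\rangle\ge\|\psi_i\|^2$.

We claim that also $\langle P^*-P_i,P_i\rangle\ge0$. This is clear for $i=0$. If
it holds for $i$, then $P^*$ lies in the closed convex set $H_i$. So $P_{i+1}$
exists, and its minimality gives $\langle P^*-P_{i+1},P_{i+1}\rangle\ge0$. This
proves the claim, and with it $\|P_i\|\le\rho$ for all $i$. By
Lemma~\ref{lem:U}(a), each $P_i+\U u_i$ is a lift.

\emph{Progress in one step.} Put $\delta_i=1-\|P_i\|^2/\rho^2\in[0,1]$ and
$\mu_i=\|\psi_i\|/\rho$. As $P_i+\U u_i$ is a lift,
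\begin{equation}\label{eq:sandwich}
\rho\le\|P_i+\U u_i\|\le\|P_i\|+\tfrac43\|\psi_i\|
\le\rho\,\big(1+\tfrac43\mu_i\big).
\end{equation}
Hence $\delta_i\le2(1-\|P_i\|/\rho)\le\frac83\mu_i$. The second constraint
defining $H_i$, combined with \eqref{eq:B}, gives
$\|P_{i+1}-P_i\|\ge\|\psi_i\|/\sqrt\kappa$. The first constraint gives
$\|P_{i+1}\|^2\ge\|P_i\|^2+\|P_{i+1}-P_i\|^2$. With $c=64\kappa/9<52$, we obtain
\begin{equation}\label{eq:rec}
\delta_i-\delta_{i+1}\ge\mu_i^2/\kappa\ge\delta_i^2/c .
\end{equation}

\emph{The rate.} By \eqref{eq:rec}, the sequence $\delta_i$ is nonincreasing,
and $1/\delta_{i+1}-1/\delta_i\ge1/c$ as long as $\delta_{i+1}>0$. So
$\delta_\ell\le c/\ell$ for all $\ell\ge1$. Take $\ell=\lceil J/2\rceil$, so
that $2\ell-1\le J$. Summing \eqref{eq:rec} gives
\[ \sum_{i=\ell}^{2\ell-1}\mu_i^2\le\kappa\,\delta_\ell\le\kappa c/\ell . \]
Some $i\le J$ therefore has $\mu_i\le\sqrt{\kappa c}/\ell\le16\kappa/(3J)$, that
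is, $\frac43\mu_i\le c/J$. For this $i$, \eqref{eq:sandwich} yields
\[
\|\widehat f_i-f\|^2=\|r\|^2+\|P_i+\U u_i\|^2
\le\|r\|^2+(1+52/J)^2\Delta\le(1+52/J)^2\,\SA_2 .
\]
The returned envelope is at least as good as both $\widehat f_0$ and
$\widehat f_i$.

\underline{Part (ii).} Let $P$ be an $\Lp_1$-optimal lift and put $g=P-r\ge0$.
Then $\|g\|_1=\SA_1$ and $r\le P=D_L*g$. By Lemma~\ref{lem:U}(c),
\[
\SA_1^{(0)}=\|\U r\|_1\le\tfrac43(1+\pi)\|D_L\|_1\,\SA_1
\le6\,\|D_L\|_1\,\SA_1 .
\]

The de la Vall\'ee Poussin kernel $V$ has degree $2n-1\le L$. It satisfies
$\|V\|_1\le3$ and $V[k]=1$ for $|k|\le n$. Let $T\in\T_n$ be an $\Lp_1$-optimal
envelope of bandwidth $n$, and now put $g=T-f\ge0$. Since $V*T=T$,
\[ u:=f-V*f=V*g-g\le V*g\in\T_L . \]
By Lemma~\ref{lem:U}(a), $V*f+\U u$ is an envelope. As $u$ has mean zero, its
$\Lp_1$ error is $\|\U u\|_1$. By Lemma~\ref{lem:U}(c), this is at most
$4(1+\pi)\|g\|_1\le17\|g\|_1$.
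\end{proof}

\section{Accuracy of the Envelope CDF}\label{app:cdf}

\begin{proof}[Proof of Corollary~\ref{cor:cdf}]
Since $\widehat X\ge X$, the difference $\eta=F_X(x)-F_{\widehat X}(x)$ is the
probability of the event $\{X(t)\le x<\widehat X(t)\}$. For $y>0$, the part of
this event on which $X(t)>x-y$ has probability at most $\beta y$. On the rest,
$\widehat X(t)-X(t)>y$. Therefore
\[
\mathbb E\|\widehat X-X\|_2^2
=\int_0^\infty2y\,\mathbb P\big(\widehat X(t)-X(t)>y\big)\,dy
\ge\int_0^{\eta/\beta}2y\,(\eta-\beta y)\,dy=\frac{\eta^3}{3\beta^2}.
\]
The last assertion follows from Theorems~\ref{th:naive}(i)
and~\ref{th:lift}(i).
\end{proof}

\end{document}
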